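# Spurious decompositions in robust PCA with compressed data

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressed robust PCA, an $n\times d$ matrix $D$ is seen only through $Y=DC$, where $C$ has $m\ll d$ columns. One fits $Y\approx P+SC$, with $P$ of rank $r$ and $S$ having $s$ nonzeros per row. Existing guarantees assume that $D$ is close to low-rank plus sparse. We ask the converse: does a good fit to $Y$ show that $D$ has this structure?

For exact fits and random $C$, the answer is yes for every $D$ precisely when $m\ge(r+1)(s+1)$. Below this threshold compression can hide rank, but for $m>r+s$ it hides at most $\lfloor rs/(m-r-s)\rfloor$ dimensions, and this is sharp. Our main result is a stable version with no assumptions on $D$. If
$$m\gtrsim\epsilon^{-2}\Big(r+\big(1+\tfrac{r}{t+1}\big)s\log(nd)\Big),$$
then every fit to $Y$ lifts to a decomposition of $D$ with the same $S$, rank at most $r+t$, and a residual at most $1+\epsilon$ times larger in every row. This gives relative-error robust PCA from compressed data. For fixed $\epsilon$, we prove a matching lower bound for all compression distributions and all estimators.

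## 1 Introduction

Robust principal component analysis approximates a data matrix $D\in\mathbb R^{n\times d}$ by $L+S$, with $L$ low-rank and $S$ sparse. Ha and Barber [7] studied this problem when every row has been compressed by the same matrix $C\in\mathbb R^{d\times m}$, as when $n$ sensors each transmit $m$ numbers. They fit
$$Y=DC\approx P+SC$$
by a convex program. They bound the errors in $S$ and in $P=LC$ when $m\gtrsim s\log(nd)$, assuming that $D$ is close to the model and that $L$ has bounded entries.

An analyst who holds only $Y$ cannot inspect $D$ to check these assumptions. The analyst can only see that some pair $(P,S)$ fits $Y$ well. We ask what this observation proves about $D$. Each row of a fit has about $r+s$ parameters, so one might expect $m\gg r+s$ to rule out accidental fits. In fact there are two scales:

- If $m<(r+1)(s+1)$, then every $C$ produces a perfect fit for a certain fixed matrix that has no rank-$r$ plus $s$-sparse decomposition.
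- If $m$ exceeds a constant multiple of $r+s\log(nd)$, then under random compression every fit is nevertheless valid up to a few additional low-rank directions.

We determine the tradeoff between these scales. The price of allowing only $t$ additional directions is a term $rs/(t+1)$ in the compression dimension.

Earlier work on this observation model [7, 10] recovers a planted decomposition under spikiness or incoherence conditions. Other results on sensing or testing low-rank plus sparse matrices [6, 13, 15] use measurements that mix all rows. For arbitrary data without a sparse component, random projections preserve the PCA objective at $m=O(r/\epsilon^2)$ [3]. Kerber and Raghvendra [8] and Charikar and Waingarten [2] treat other row-wise losses, with dimension of order $r^2/\epsilon^3$ up to logarithms.

Those projection results concern a fixed matrix, whereas $D-S$ is chosen after seeing $C$. The arguments in [2, 8] also rely on embedding the span of a small set of rows. When $m<(r+1)(s+1)$, the compression need not even be injective on the span of $r+1$ rows of $D-S$. Our main technical task is to handle this regime.

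The exact problem has a relative in coding theory. For $D=0$ and $r=1$, our threshold has the form of the generalized Singleton bound for list decoding [12]. Yuan and Zhu [16] study the ranks of sparse matrices whose syndromes lie in a small subspace over a finite field. The dimension count behind Theorem 3(a) is in the same spirit.

**Notation** We write $M_i$ for the $i$th row of $M$, as a column vector, and $M^+$ for the pseudoinverse. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\tau_k(M)$ is the Frobenius distance from $M$ to the matrices of rank at most $k$. The set $\mathcal S_s$ consists of the $n\times d$ matrices with at most $s$ nonzeros per row. Throughout, $n,d\ge2$, $m\le d$, $r\ge1$, $1\le s\le d$ and $t\ge0$ are integers. The letters $c,c'$ denote positive universal constants whose values may change.

## 2 Problem and method

Let $D$ be an arbitrary fixed matrix and let $Y=DC$. An *$(r,s)$-fit* is a pair $(P,S)$ with $P\in\mathbb R^{n\times m}$, $\operatorname{rank}(P)\le r$ and $S\in\mathcal S_s$. It is *exact* if $Y=P+SC$. A *$(t,\epsilon)$-lift* of the fit is a matrix
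$$L=PB+K,\qquad B\in\mathbb R^{m\times d},\quad \operatorname{rank}(K)\le t,$$
such that
$$\|(D-L-S)_i\|\le(1+\epsilon)\,\|(Y-P-SC)_i\|\quad\text{for every }i\in[n].\tag{1}$$

The right side of (1) is observable. A lift therefore certifies that the fitted outliers and the fitted column span, with $t$ further directions, explain each unseen row almost as well as its compression. As noted in [7], $L$ itself cannot be determined from $Y$, so the assertion is that it exists.

### 2.1 A spurious fit

Take $k$ disjoint subsets of $[d]$, each of size $s+1$, and let $n\ge k$. Let $D^{(k)}$ be the matrix whose rows cycle through their indicator vectors. Then
$$\operatorname{rank}(D^{(k)}-S)\ge k\quad\text{for all }S\in\mathcal S_s.\tag{2}$$
Indeed, a combination of $j\ge1$ of the first $k$ rows with nonzero coefficients has $j(s+1)$ nonzero entries. The same combination of rows of $S$ has at most $js$.

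Now take $k=r+1$ and any $C$ with $m<(r+1)(s+1)$. There is a vector $z\ne0$, supported on the union of the subsets, with $C^\top z=0$. On each subset where $z$ is nonzero, change at most $s$ entries of the corresponding rows to make them proportional to the restriction of $z$. The row span of the resulting matrix $D^{(k)}-S$ has dimension $r+1$ and contains $z$. Hence $(D^{(k)}-S)C$ has rank at most $r$. So $Y$ has an exact $(r,s)$-fit, although by (2) the data have no such decomposition.

### 2.2 Models for the compression matrix

Our upper bounds cover both random models of [7]. In the *Gaussian model*, the entries of $C$ are i.i.d. $N(0,1/m)$. In the *orthogonal model*, $C=\sqrt{d/m}\,O$, where $O$ is uniform among $d\times m$ matrices with orthonormal columns.

## 3 Theoretical results

We begin with a deterministic condition for lifting and then verify it for random compression. We next give the sharp threshold for exact fits, followed by the lower bound. Proofs are in the Supplementary Materials.

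### 3.1 Deterministic result

The following condition allows $C$ to annihilate a few directions of a subspace.

**Definition 1.** The matrix $C$ has the *trace restricted eigenvalue property* $\mathsf{TRE}(\eta,\theta)$ on a subspace $W\subset\mathbb R^d$ if
$$\langle CC^\top,G\rangle\ge(1-\eta)\operatorname{tr}(G)-\theta\|G\|_{\mathsf F}$$
for every $G\succeq0$ with range in $W$.

**Theorem 1.** *Let $(P,S)$ be an $(r,s)$-fit and let $0<\epsilon\le1$. Suppose that $C$ satisfies $\mathsf{TRE}(\eta,\theta)$ on the span of every set of at most $4r$ rows of $D-S$, where*
$$0\le\eta\le\frac\epsilon3,\qquad 0\le\theta\le\frac{\epsilon}{24}\sqrt{\min\{r,t+1\}}.\tag{3}$$
*Then $(P,S)$ has a $(t,\epsilon)$-lift.*

The hypothesis involves only $4r$ rows at a time, regardless of $n$ and $\epsilon$, while the conclusion is a single matrix that works for all rows.

### 3.2 Results for random compression

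**Theorem 2.** *Fix any $D$, and draw $C$ from the Gaussian or orthogonal model. With probability at least $1-\frac1{nd}$, the following holds simultaneously for all $r,s,t$ and $0<\epsilon\le1$. If*
$$m\ge\frac{c}{\epsilon^2}\left(r+\Big(1+\frac r{t+1}\Big)s\log(nd)\right),\tag{4}$$
*then every $(r,s)$-fit has a $(t,\epsilon)$-lift.*

*Remark* 1. The theorem applies to the output of any algorithm, including the convex program of [7] with any tuning parameters. One may read $r$ and $s$ from the output and then choose $t$ and $\epsilon$ to satisfy (4).

*Remark* 2. Noise, misspecification and missing entries that arise before compression, independently of $C$, are simply part of $D$. If noise $Z$ is added after compression, the right side of (1) increases by at most $(1+\epsilon)\|Z_i\|$.

Lifting also gives relative-error guarantees. Let $\phi:\mathbb R_+^n\to\mathbb R_+$ be positively homogeneous and nondecreasing in each coordinate, and put $\ell(M)=\phi(\|M_1\|,\dots,\|M_n\|)$. Examples are the Frobenius norm, the largest row norm, and trimmed losses that discard the worst rows. Define
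$$\operatorname{opt}_r(D)=\inf_{\operatorname{rank}(L)\le r,\ S\in\mathcal S_s}\ell(D-L-S),\qquad \operatorname{opt}^C_r(Y)=\inf_{(r,s)\text{-fits}}\ell(Y-P-SC).$$

**Corollary 1.** *Fix $D$, $\phi$ and parameters satisfying (4). With probability at least $1-\frac2{nd}$,*
$$(1+\epsilon)^{-1}\operatorname{opt}_{r+t}(D)\le\operatorname{opt}_r^C(Y)\le(1+\epsilon)\operatorname{opt}_r(D).$$
*On the same event, any fit whose loss is at most $\operatorname{opt}_r^C(Y)+\xi$ has a lift with*
$$\ell(D-L-S)\le(1+\epsilon)^2\operatorname{opt}_r(D)+(1+\epsilon)\xi.$$

The tolerance $\xi$ may be arbitrarily small, and appears because the infimum need not be attained. No spikiness or incoherence parameter enters the bound.

### 3.3 Results for exact fits

For exact fits the tradeoff holds without constants or logarithms.

**Theorem 3.** *Draw $C$ from the Gaussian or orthogonal model.*

*(a) If*
$$m>r+s+\frac{rs}{t+1},\tag{5}$$
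*then for every fixed $D$, almost surely every exact $(r,s)$-fit satisfies $\operatorname{rank}(D-S)\le r+t$.*

*(b) Suppose that (5) fails and $n\ge r+t+1$, and take $D=D^{(r+t+1)}$. Then $\operatorname{rank}(D-S)>r+t$ for every $S\in\mathcal S_s$. Nevertheless, $Y$ has an exact $(r,s)$-fit with probability tending to one as $d\to\infty$ with $r,s,t,m$ fixed.*

For $t=0$, condition (5) is $m\ge(r+1)(s+1)$, which matches Section 2.1. For any $m>r+s$, the smallest admissible $t$ is $\lfloor rs/(m-r-s)\rfloor$.

### 3.4 Lower bound for arbitrary compression

Neither a different compression scheme nor a different estimator can avoid the product term. In this subsection $\ell$ is the Frobenius norm.

**Theorem 4.** *Let $\kappa\ge1$, $n\ge2(r+t+1)$ and $d\ge c\,((r+t+1)s)^2$. Let $C$ have any distribution that does not depend on $D$, and let $\widehat S\in\mathcal S_s$ be any estimator based on $(DC,C)$. Suppose that for every $D$, with probability at least $2/3$,*
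$$\tau_{r+t}(D-\widehat S)\le\kappa\operatorname{opt}_r(D)+1.\tag{6}$$
*Then*
$$m>r\qquad\text{and}\qquad m\ge c'\Big(1+\frac r{t+1}\Big)\frac{s\log d}{\log(2\kappa)}.$$

*Remark* 3. Fix $\kappa>1$, and suppose in addition that $n\le d^{O(1)}$. By Corollary 1 and Theorem 4, the smallest compression dimension that permits (6) is
$$\Theta\left(r+s\log d+\frac{rs\log d}{t+1}\right).$$

## 4 A numerical example

We report no simulations, but (5) can be evaluated directly. The pair $r=50$, $s=4$ occurs in the experiments of [7], with $d=400$. For this pair:

| Additional directions $t$ | 0 | 1 | 4 | 9 | 49 |
|---|---|---|---|---|---|
| Smallest $m$ satisfying (5) | 255 | 155 | 95 | 75 | 59 |

For an exact fit to certify rank 50, every compression matrix needs at least 255 columns in the worst case. To certify rank at most 54, 95 random columns suffice.

## 5 Discussion

A robust PCA fit to compressed data can understate the rank of the original data. We have determined by how much, and shown that once this rank is restored, the fit is valid in every row.

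Two questions remain. The lower bound is tight for fixed $\epsilon$, and we do not claim that the factor $\epsilon^{-2}$ is optimal in each term of (4). Also, our results certify any fit that an algorithm finds, but they do not provide an efficient algorithm for finding the best fit to arbitrary data.

## References

[1] N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.

[2] M. Charikar and E. Waingarten. The Johnson–Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction. arXiv:2205.00371.

[3] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. *STOC*, 2015.

[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

[5] M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. arXiv:1907.03411.

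[6] Y. Feng and D. P. Woodruff. Improved algorithms for white-box adversarial streams. *ICML*, 2023.

[7] W. Ha and R. F. Barber. Robust PCA with compressed data. *NIPS*, 2015.

[8] M. Kerber and S. Raghvendra. Approximation and streaming algorithms for projective clustering via random projections. arXiv:1407.2063.

[9] K. Makarychev, Y. Makarychev and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for $k$-means and $k$-medians clustering. *STOC*, 2019.

[10] M. Mardani, G. Mateos and G. B. Giannakis. Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies. arXiv:1204.6537.

[11] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

[12] C. Shangguan and I. Tamo. Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. *STOC*, 2020.

[13] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. arXiv:2007.09457.

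[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[15] J. Wright, A. Ganesh, K. Min and Y. Ma. Compressive principal component pursuit. arXiv:1202.4596.

[16] C. Yuan and R. Zhu. A syndrome-space approach to proximity gaps and correlated agreement for random linear codes and random Reed–Solomon codes. arXiv:2605.07595.

# Supplementary Materials

We use the following bound from [4, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\le b$, and $u\ge0$,
$$\mathbb P\{\sigma_{\max}>\sqrt b+\sqrt a+u\}\le e^{-u^2/2},\qquad \mathbb P\{\sigma_{\min}<\sqrt b-\sqrt a-u\}\le e^{-u^2/2}.\tag{7}$$

## A Proofs of theorems

### A.1 Proof of Theorem 1

Write $A=D-S$ and $R=AC-P$, so that $R$ is the compressed residual. Set
$$\delta=\epsilon/2,\qquad h=\delta^2\min\{r,t+1\},\qquad\mathcal H=\{H:0\preceq H\preceq I_d,\ \|H\|_{\mathsf F}^2\le h\}.$$
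The matrices in $\mathcal H$ serve as a convex substitute for the $t$ additional directions. For a probability vector $\lambda\in\mathbb R^n$, let $A_\lambda,P_\lambda,R_\lambda$ be obtained by multiplying row $i$ by $\sqrt{\lambda_i}$.

**From few rows to all rows** The first lemma expresses a residual Gram matrix as an exact average of matrices built from few rows.

**Lemma 1.** *Let $X\in\mathbb R^{n\times d}$ and $U\in\mathbb R^{n\times k}$ with $\|U\|\le1$, and put $G=X^\top(I-UU^\top)X$. There is a finitely supported random matrix $\widetilde G\succeq0$, whose range always lies in the span of at most $2k$ rows of $X$, such that*
$$\mathbb E\widetilde G=G,\qquad\mathbb E\|\widetilde G\|_{\mathsf F}\le\sqrt{8/k}\,\operatorname{tr}(G)+6\|G\|_{\mathsf F}.$$

Take $X=A_\lambda$ and $k=2r$, apply $\mathsf{TRE}$ to $\widetilde G$, and take expectations. This gives
$$\langle CC^\top,G\rangle\ge(1-\eta-2\theta/\sqrt r)\operatorname{tr}(G)-6\theta\|G\|_{\mathsf F}.$$
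By (3), $\eta+2\theta/\sqrt r\le\delta$ and $6\theta\le\sqrt h/2\le(1-\delta)\sqrt h$. Therefore
$$\langle CC^\top,G\rangle\ge(1-\delta)\big(\operatorname{tr}(G)-\sqrt h\,\|G\|_{\mathsf F}\big)\tag{8}$$
whenever $G=A_\lambda^\top(I-T)A_\lambda$ with $0\preceq T\preceq I$ and $\operatorname{rank}(T)\le2r$.

**A weighted inequality** We claim that for every $\lambda$ there are $B\in\mathbb R^{m\times d}$ and $H\in\mathcal H$ with
$$(1-\delta)\sum_i\lambda_i(A_i-B^\top P_i)^\top(I-H)(A_i-B^\top P_i)\le\sum_i\lambda_i\|R_i\|^2.\tag{9}$$
Take $B=P_\lambda^+A_\lambda$, and let $Q=I-P_\lambda P_\lambda^+$ and $G=A_\lambda^\top QA_\lambda$. The left side of (9) is $(1-\delta)\langle I-H,G\rangle$. The right side is at least
$$\|QR_\lambda\|_{\mathsf F}^2=\|QA_\lambda C\|_{\mathsf F}^2=\langle CC^\top,G\rangle.$$

If $\operatorname{rank}(G)\le h$, let $H$ project onto the range of $G$, so that the left side vanishes. Otherwise, take a singular value decomposition $QA_\lambda=\sum_j\sqrt{\gamma_j}\,f_jg_j^\top$ with all $\gamma_j>0$. By continuity there is a $\gamma>0$ for which
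$$H=\sum_j\min\{1,\gamma_j/\gamma\}\,g_jg_j^\top$$
has $\|H\|_{\mathsf F}^2=h$. At most $h\le r$ of the $\gamma_j$ exceed $\gamma$. Moreover,
$$\gamma H=A_\lambda^\top(I-T)A_\lambda,\qquad T=(I-Q)+\sum_{\gamma_j>\gamma}(1-\gamma/\gamma_j)f_jf_j^\top.$$
The $f_j$ are orthonormal and lie in the range of $Q$, so $0\preceq T\preceq I$ and $\operatorname{rank}(T)\le2r$. Thus (8) applies to $\gamma H\preceq G$, and
$$\langle CC^\top,G\rangle\ge\langle CC^\top,\gamma H\rangle\ge(1-\delta)\gamma(\operatorname{tr}(H)-h)=(1-\delta)\langle I-H,\gamma H\rangle.$$
Finally, $\langle I-H,\gamma H\rangle=\langle I-H,G\rangle$, because $I-H$ vanishes on the eigenvectors where $\gamma H$ and $G$ differ. This proves (9).

**From averages to individual rows** This step is modeled on the convexity proof of Kirszbraun's theorem, a theorem used for a related purpose in [9]. Let $\mathcal M$ be the convex set of positive semidefinite $(d+m)\times(d+m)$ matrices whose upper left block is $I-H$ for some $H\in\mathcal H$. With $v_i=(A_i,P_i)\in\mathbb R^{d+m}$, define the affine functions
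$$\psi_i(M)=(1-\delta)v_i^\top Mv_i-\|R_i\|^2.$$
By (9), for each $\lambda$ the matrix $M=[I,-B^\top]^\top(I-H)[I,-B^\top]\in\mathcal M$ satisfies $\sum_i\lambda_i\psi_i(M)\le0$.

It follows that for each $\xi>0$, some $M\in\mathcal M$ has $\max_i\psi_i(M)<\xi$. Otherwise, separating the convex set $\psi(\mathcal M)$ from $(-\infty,\xi)^n$ would give a probability vector $\lambda$ with $\sum_i\lambda_i\psi_i\ge\xi$ on all of $\mathcal M$.

**Constructing the lift** For this $M$, write $M_{11}=I-H$ and now define $B^\top=-M_{11}^+M_{12}$. The Schur complement of $M_{11}$ is positive semidefinite, so
$$v_i^\top Mv_i\ge(A_i-B^\top P_i)^\top(I-H)(A_i-B^\top P_i).$$
Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue strictly above $\delta$. Since $\|H\|_{\mathsf F}^2\le\delta^2(t+1)$, we have $\operatorname{rank}(\Pi)\le t$. Also $I-H\succeq(1-\delta)(I-\Pi)$. Hence $L=PB+(A-PB)\Pi$ satisfies
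$$(1-\delta)^2\|(A-L)_i\|^2\le\|R_i\|^2+\xi\quad\text{for all }i.$$
As $\xi\to0$, these matrices $L$ remain bounded. They lie in the closed set $\{L:\operatorname{rank}((I-PP^+)L)\le t\}$, which is exactly the set of matrices $PB+K$ with $\operatorname{rank}(K)\le t$. Since $(1-\delta)^{-1}\le1+\epsilon$, any limit point is a $(t,\epsilon)$-lift. ∎

### A.2 Proof of Theorem 2

Fix $r,s\in[d]$ with $m\ge144r$, and put $N=4r$ and $\eta=6\sqrt{N/m}\le1$. For a subspace $W$ with projector $\Pi_W$ and a symmetric matrix $X$, define
$$g_W(X)=\big\|\big(\Pi_W((1-\eta)I-X)\Pi_W\big)_+\big\|_{\mathsf F},$$
where $(\cdot)_+$ is the positive semidefinite part. Equivalently, $g_W(X)$ is the supremum of $\langle(1-\eta)I-X,G\rangle$ over $G\succeq0$ with range in $W$ and $\|G\|_{\mathsf F}\le1$. So $g_W$ is convex, and $\mathsf{TRE}(\eta,\theta)$ holds on $W$ exactly when $g_W(CC^\top)\le\theta$.

**Lemma 2.** *Under either model for $C$, every fixed $W$ of dimension at most $N$ satisfies $\mathbb E\exp\{m\,g_W(CC^\top)^2/16\}\le2$.*

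**Lemma 3.** *Let $\mathcal W$ be the family of spans of at most $N$ rows of $D-S$, as $S$ ranges over $\mathcal S_s$. In the metric $\|\Pi_W-\Pi_{W'}\|_{\mathsf F}$, the family $\mathcal W$ contains an $(nd)^{-3}$-net of size at most $\exp\{cNs\log(nd)\}$.*

By these lemmas and a union bound, with probability at least $1-1/(2nd^3)$, every $W$ in the net satisfies
$$g_W(CC^\top)\le c\sqrt{rs\log(nd)/m}.\tag{10}$$
Take a further union bound over the at most $d^2$ pairs $(r,s)$. Since $\mathbb E\|C\|_{\mathsf F}^2=d$, we also have $\|C\|^2\le2nd^2$ except with probability $1/(2nd)$. The total failure probability is at most $1/(nd)$.

The map $X\mapsto X_+$ is 1-Lipschitz in Frobenius norm. So if $W'$ is a net point nearest to $W$,
$$|g_W(CC^\top)-g_{W'}(CC^\top)|\le2(nd)^{-3}\cdot2nd^2\le1/\sqrt m.$$
Thus (10) holds on all of $\mathcal W$, with a larger constant. We have shown $\mathsf{TRE}(\eta,\theta)$ on $\mathcal W$ with $\eta=12\sqrt{r/m}$ and $\theta=c\sqrt{rs\log(nd)/m}$. If the constant in (4) is large enough, then (4) implies both $m\ge144r$ and (3). Theorem 1 completes the proof. ∎

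### A.3 Proof of Corollary 1

The first inequality follows from Theorem 2 and the monotonicity and homogeneity of $\phi$.

For the second, each fixed vector $w$ satisfies $\mathbb P\{\|C^\top w\|^2>(1+\epsilon)\|w\|^2\}\le e^{-m\epsilon^2/8}$ under either model [7, supplement, Lemma 7]. Take a sequence $(L^j,S^j)$ whose losses tend to $\operatorname{opt}_r(D)$. By a union bound over rows, each event
$$\ell\big((D-L^j-S^j)C\big)\le(1+\epsilon)\,\ell(D-L^j-S^j)$$
has probability at least $1-1/(nd)$. By the reverse Fatou lemma, with at least this probability infinitely many of them occur, which gives the second inequality. The last assertion follows from the second inequality and (1). ∎

### A.4 Proof of Theorem 3

The orthogonal model is obtained from the Gaussian model by right multiplication by an invertible matrix. This does not change the rank of any $(D-S)C$, so assume that $C$ is Gaussian. Put $k=r+t+1$, $q=t+1$ and $p=m-r$. Then (5) is equivalent to $pq>ks$.

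**Part (a)** If the conclusion fails, then $k$ independent rows of some $D-S$ are compressed to rank at most $r$. Fix the indices of these rows, and a support of size $s$ for each corresponding row of $S$. There are finitely many choices. The rows form a matrix $A(x)$ that is affine in $x\in\mathbb R^{ks}$. Consider the semialgebraic set
$$\{(x,C):\operatorname{rank}A(x)=k,\ \operatorname{rank}(A(x)C)\le r\}.$$
For each admissible $x$, the map $C\mapsto A(x)C$ is a linear surjection onto $\mathbb R^{k\times m}$. In that space the matrices of rank at most $r$ have codimension $(k-r)(m-r)=pq$. So the set has dimension at most $ks+dm-pq<dm$, and its projection to the $C$ coordinate has measure zero.

**Part (b)** The rank assertion is (2). It suffices to fit the first $k$ rows of $Y$, since the others repeat them. If $m\le r$, take $S=0$. So assume $p\ge1$ and $ks\ge pq$.

Choose $F\in\mathbb R^{q\times k}$ such that any $q$ of its columns $f_1,\dots,f_k$ are independent. Choose $P_0\in\mathbb R^{k\times m}$ of rank $r$, with $FP_0=0$ and with its last $p$ columns zero. The tangent space at $P_0$ to the manifold of rank-$r$ matrices is the kernel of the surjection that sends $M$ to the last $p$ columns of $FM$.

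For $\Gamma=(\Gamma^1,\dots,\Gamma^k)$ with $\Gamma^i\in\mathbb R^{s\times m}$, define
$$\Psi_\Gamma(P,x)=P+\sum_{i=1}^ke_ix_i^\top\Gamma^i,\qquad\operatorname{rank}(P)=r,\quad x_i\in\mathbb R^s.$$
Let $\bar\Gamma^i$ denote the last $p$ columns of $\Gamma^i$. The derivative of $\Psi_\Gamma$ at $(P_0,x)$ is onto exactly when $x\mapsto\sum_if_ix_i^\top\bar\Gamma^i$ maps onto $\mathbb R^{q\times p}$. Call such a $\Gamma$ *regular*.

A regular $\Gamma$ exists. Fill the $ks$ rows of $\bar\Gamma^1,\dots,\bar\Gamma^k$ cyclically with $e_1,\dots,e_p$. Since $ks\ge pq$ and $k\ge q$, each $e_j$ appears in at least $q$ different blocks, and the corresponding $f_i$ span $\mathbb R^q$. Regularity is the nonvanishing of some minor, so almost every $\Gamma$ is regular.

By Fubini's theorem, for almost every $y\in\mathbb R^{k\times m}$ there is a regular $\Gamma$ in which the first row of each $\Gamma^i$ is $(y-P_0)_i$. For this $\Gamma$, we have $\Psi_\Gamma(P_0,x)=y$ when every $x_i=e_1$. By the implicit function theorem, $y$ lies in the image of $\Psi_\Gamma$ for a nonempty open set of $\Gamma$.

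Now let $y$ be the first $k$ rows of $Y$. It has a nondegenerate Gaussian law that does not depend on $d$, and it uses only $k(s+1)$ rows of $C$. The other rows of $C$ supply $\lfloor(d-k(s+1))/(ks)\rfloor$ independent Gaussian copies of $\Gamma$. Conditionally on $y$, each copy yields an exact fit with the same positive probability. Dominated convergence completes the proof. ∎

### A.5 Proof of Theorem 4

We may assume that $C$ has orthonormal columns, since replacing it by an orthonormal basis of an $m$-dimensional space containing its range loses no information. We draw $D$ at random, independently of $C$, and pad it with zero rows. Let $J$ be the set of columns in which $\widehat S$ is nonzero on the unpadded rows. In this proof, a subscript that is a set selects columns. Passing to a submatrix cannot increase $\tau_{r+t}$.

**The instance** We reduce to a Gaussian channel, as Price and Woodruff [11] do for sparse recovery. Put
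$$b=2(t+1),\quad g=\lfloor r/b\rfloor+1,\quad k=gs,\quad v=bk,\quad n_0=r+b.$$
Then $bg\le n_0\le n$. By the hypothesis on $d$, we may assume that $v\le n_0s\le\sqrt d$ and that $d$ exceeds any fixed constant.

Choose $b$ disjoint groups of $g$ rows in $[n_0]$. Let the rows of $F\in\mathbb R^{b\times n_0}$ be their normalized indicators, and let $\Pi=I-F^\top F$, a projector of rank $r$.

Define $S$ by giving each grouped row $s$ spikes of value $\pm1/\sqrt s$, with independent random signs. Each of the $v$ spikes is placed independently and uniformly in its own block of $w=\lfloor d/v\rfloor$ columns. Let $T$ be the set of spike columns. Then $\|S\|=1$, and the rows of $X=FS$ are disjointly supported, each with $k$ entries $\pm1/\sqrt k$.

Let $Z\in\mathbb R^{n_0\times d}$ have i.i.d. $N(0,1/d)$ entries, and set
$$D=S+\Sigma Z,\qquad\Sigma=\Lambda\Pi+\sigma F^\top F,\qquad\sigma=\frac1{40\kappa},\quad\Lambda\ge2.$$
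Run the estimator on $D/\sigma$. We have $\operatorname{opt}_r(D)\le\sigma\|FZ\|_{\mathsf F}$, and $\|FZ\|_{\mathsf F}\le5\sqrt b$ with probability at least $24/25$. On this event, (6) implies
$$\tau_{r+t}(D_{J^c})^2\le(6\kappa\sigma\sqrt b)^2<b/40.\tag{11}$$

**Success locates many spikes** By (7) and a union bound, with probability at least $9/10$ we have $\sigma_{\min}(Z)\ge3/4$ and $\|Z_I\|\le1/2$ for all $|I|\le2n_0s$. Since $|T\cup J|\le2n_0s$, every $a\in\mathbb R^{n_0}$ then satisfies
$$\|a^\top D_{J^c}\|\ge\|a^\top\Sigma Z_{(T\cup J)^c}\|\ge\tfrac12\|\Sigma a\|\ge\max\big\{\|\Pi a\|,\ \|a^\top\Sigma Z_{T\setminus J}\|\big\}.$$
The triangle inequality on the columns $T\setminus J$ gives $\|a^\top S_{J^c}\|\le2\|a^\top D_{J^c}\|$. Since $F^\top X=S-\Pi S$, it follows that $\|a^\top F^\top X_{J^c}\|\le3\|a^\top D_{J^c}\|$. Hence
$$10\,D_{J^c}D_{J^c}^\top\succeq\Pi+F^\top X_{J^c}X_{J^c}^\top F.$$
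The right side has all eigenvalues in $[0,1]$ and has trace $r+b-|T\cap J|/k$. Therefore
$$10\,\tau_{r+t}(D_{J^c})^2\ge b-t-|T\cap J|/k.$$
Together with (11) and $t<b/2$, this gives $|T\cap J|\ge v/4$. That event thus has probability at least $\frac23-\frac1{25}-\frac1{10}>\frac12$.

**Information bound** For fixed $J$ with $|J|\le n_0s$, the count $|T\cap J|$ is a sum of independent indicators with mean at most $n_0s/w$. The Chernoff bound gives
$$\mathbb P\{|T\cap J|\ge v/4\}\le(8en_0s/d)^{v/4}\le d^{-v/16}.$$
By Fano's inequality,
$$I(S;DC\mid C)\ge\frac v{32}\log d-\log2\ge\frac v{64}\log d.$$

Conditionally on $C$, the matrices $FDC=XC+\sigma FZC$ and $\Pi DC=\Pi SC+\Lambda\Pi ZC$ are outputs of Gaussian channels with independent noise. The random signs give $\mathbb E X^\top X\preceq(kw)^{-1}I$, so $\mathbb E\|XC\|_{\mathsf F}^2\le2bm/d$. Also $\|\Pi SC\|_{\mathsf F}^2\le n_0$. The Gaussian capacity bound yields
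$$I(S;DC\mid C)\le\frac{bm}2\log(1+2/\sigma^2)+\frac{dn_0}{2\Lambda^2}.$$
Letting $\Lambda\to\infty$ gives
$$m\ge\frac{k\log d}{32\log(1+3200\kappa^2)}.$$
Since $k\ge s\max\{1,r/b\}\ge\frac s3(1+\frac r{t+1})$, this is the second claimed bound.

**The bound $m>r$** Suppose $m\le r$, and use $n_1=2r+t+1$ rows. Give each row of $S$ one spike of value 2, placed uniformly in its own block of $\lfloor d/n_1\rfloor$ columns, and again let $T$ be the set of spike columns. Let $D=L+S$ with $L=\Lambda UV^\top$, where $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{d\times r}$ are independent standard Gaussian matrices. Then $\operatorname{opt}_r(D)=0$.

Almost surely $V^\top C$ has rank $m$. So, given $(V,C)$, the matrix $LC$ is a nondegenerate Gaussian matrix scaled by $\Lambda$. The total variation distance between $(S,C,DC)$ and $(S,C,LC)$ therefore tends to zero as $\Lambda\to\infty$. Under the second law $J$ is independent of $T$, so
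$$\mathbb P\{T\cap J\ne\emptyset\}\le2n_1^2s/d+o(1)<1/2$$
for large $\Lambda$. When $T\cap J=\emptyset$, we have $(D-\widehat S)_T=L_T+2I_{n_1}$. Then $\tau_{r+t}(D-\widehat S)\ge\tau_{2r+t}(2I_{n_1})=2$, and (6) fails. This is a contradiction. ∎

## B Proofs of lemmas

### B.1 Proof of Lemma 1 (sampling few rows)

We use volume-rescaled sampling, due to Dereziński, Warmuth and Hsu [5]. It rests on a classical consequence of the Cauchy–Binet formula: for i.i.d. vectors $y_1,\dots,y_N\in\mathbb R^q$ with finite second moments and $N\ge q$,
$$\mathbb E\det\Big(\sum_jy_jy_j^\top\Big)=\frac{N!}{(N-q)!}\det\big(\mathbb E\,y_1y_1^\top\big).\tag{12}$$

Append $k$ zero rows to $X$, and append the rows of $(I-U^\top U)^{1/2}$ to $U$. This leaves $G$ unchanged, so we may assume $U^\top U=I_k$. The case $G=0$ is trivial, so rescale to $\operatorname{tr}(G)=1$. Put $Z=(I-UU^\top)X$. Then $U^\top Z=0$ and $Z^\top Z=G$.

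Let $N=2k$. Under $\mathbb E_0$, draw $i_1,\dots,i_N$ independently from the distribution
$$\mu_i=\tfrac12\big(\|U_i\|^2/k+\|Z_i\|^2\big).$$
Form $\bar X,\bar U,\bar Z$ from the sampled rows, dividing row $i$ by $\sqrt{\mu_i}$. Then $\|\bar U_j\|^2\le2k$ and $\|\bar Z_j\|^2\le2$, and the vector $(\bar U_j,\bar Z_j)$ has second moment $\operatorname{diag}(I_k,G)$. By (12) and Cauchy–Binet,
$$\omega=\frac{(N-k)!}{N!}\det(\bar U^\top\bar U)=\binom Nk^{-1}\sum_{|I|=k}\frac{\det(\bar U_I)^2}{k!}$$
is a probability density, where $I$ now selects rows. Let $\mathbb E[\,\cdot\,]=\mathbb E_0[\omega\,\cdot\,]$. With $\bar Q=I_N-\bar U\bar U^+$, define
$$\widetilde G=k^{-1}\bar X^\top\bar Q\bar X=k^{-1}\bar Z^\top\bar Q\bar Z.$$
The two expressions agree because $\bar X-\bar Z=\bar UU^\top X$. The first shows that the range of $\widetilde G$ lies in the span of the sampled rows of $X$.

**Mean** For $x\in\mathbb R^d$, the product $\det(\bar U^\top\bar U)\|\bar Q\bar Zx\|^2$ is the Gram determinant of $[\bar U,\bar Zx]$. Applying (12) with $q=k+1$ gives
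$$\mathbb E\,x^\top\widetilde Gx=\frac{N-k}k\,x^\top Gx=x^\top Gx.$$

**Second moment** Condition on $i_1,i_2$, and suppose that $I$ contains $a\in\{0,1,2\}$ of the indices $1,2$. These $a$ rows span squared volume at most $(2k)^a$. Project the other rows onto their orthogonal complement and apply (12). This gives
$$\mathbb E_0\big[\det(\bar U_I)^2/k!\ \big|\ i_1,i_2\big]\le(2k)^a(k-a)!/k!\le8.$$
Hence $\mathbb E_0[\omega\mid i_1,i_2]\le8$, and so $\mathbb E\langle\bar Z_1,\bar Z_2\rangle^2\le8\|G\|_{\mathsf F}^2$. Since $0\preceq\widetilde G\preceq\bar Z^\top\bar Z/k$ and the sampled rows are exchangeable,
$$\mathbb E\|\widetilde G\|_{\mathsf F}^2\le k^{-2}\big(4N+8N^2\|G\|_{\mathsf F}^2\big)=8/k+32\|G\|_{\mathsf F}^2.$$
Taking square roots proves the lemma. ∎

### B.2 Proof of Lemma 2 (a fixed subspace)

First let $C$ be Gaussian. Let $V$ be an orthonormal basis matrix for $W$, and let $\sigma_j$ be the singular values of $V^\top C$. Since $1-\sigma^2\le2(1-\sigma)$,
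$$g_W(CC^\top)\le2f(C),\qquad f(C)=\Big(\sum_j(1-\eta/2-\sigma_j)_+^2\Big)^{1/2}.$$
By Mirsky's inequality for singular values, $f$ is 1-Lipschitz in Frobenius norm. By (7) with $u=2\sqrt N$, it vanishes with probability at least $1-e^{-2N}>1/2$. Gaussian concentration about the median gives $\mathbb P\{f>x\}\le e^{-mx^2/2}$. Integrating, $\mathbb E e^{mf^2/4}\le2$, which is the claim.

For the orthogonal model, write a matrix $\Gamma$ from the Gaussian model as $\Gamma=O(\Gamma^\top\Gamma)^{1/2}$. Here $O$ is uniform and independent of $\Gamma^\top\Gamma$, whose mean is $(d/m)I$. So $C=\sqrt{d/m}\,O$ satisfies $CC^\top=\mathbb E[\Gamma\Gamma^\top\mid O]$. Apply Jensen's inequality to the convex function $X\mapsto\exp\{m\,g_W(X)^2/16\}$. ∎

### B.3 Proof of Lemma 3 (covering the row spans)

The rows may be nearly dependent, so discretizing $S$ would not control their span. We count sign patterns instead, using Warren's theorem [14] in the form given in [1]: if $M\ge v$, then $M$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(8e\Delta M/v)^v$ patterns in $\{-,0,+\}^M$.

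Every nonzero $W\in\mathcal W$ has a basis consisting of $k\le\min\{N,d\}$ rows of some $D-S$. Fix $k$, the row indices, and a support of size $s$ in each row. There are at most $N(nd^s)^N$ choices. The basis matrix $A(x)$ is affine in $x\in\mathbb R^{ks}$, and
$$\Pi_W=\frac{A^\top\operatorname{adj}(AA^\top)A}{\det(AA^\top)}.$$
Thus each entry of $\Pi_W$ equals $p_{ij}(x)/p_0(x)$, where $p_0(x)>0$ and both polynomials have degree at most $2k$.

Let $\rho=(nd)^{-3}$, and let $y$ range over the grid of mesh $\rho/d$ in $[-1,1]$. There are $M=d^2(2d/\rho+1)\ge ks$ polynomials $p_{ij}-yp_0$. If two admissible parameter values give the same sign pattern, their projectors differ by at most $\rho/d$ in each entry, and hence by at most $\rho$ in Frobenius norm.

Choose one subspace for each realized pattern, and include the zero subspace. The resulting $\rho$-net has size at most
$$1+N(nd^s)^N(16eM)^{Ns}\le\exp\{cNs\log(nd)\}.\qquad∎$$
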